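# The weight-conserving micro-randomized trial design: limits on the sample size for testing nested causal effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stratified micro-randomized trial the response to a treatment accrues over a window of $\Delta$ decision times, and a later treatment can spoil that window. Existing sample size calculations take the randomization formula as given. We ask how small the sample size can be made when the formula may react to earlier treatments in any way.

We prove an identity for the inverse probability weights and use it to construct the "weight-conserving design." Comparing designs by their variance under no effect, we obtain three results. First, for any two reference distributions and bounded errors, the new design has variance factor at most $4(2\Delta-1)$. This constant is sharp, and the design is exactly optimal for comparing two active treatments when treatment does not affect availability. Second, consider treatment versus no treatment in a long trial with uncorrelated errors and constant availability. The best factor exceeds $2\Delta$ by a term of order $\sqrt\Delta$, whereas designs that do not react to treatment stay above $e\Delta$. If a fixed fraction of times must be treated, reacting lowers the factor from exponential to linear in $\Delta$. Third, suppose the only source of unavailability is a lockout covering the window after each treatment. In a long trial, a constant probability is then within 2.3% of the best design in worst-case variance, at every treatment budget.

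## 1. Introduction

Mobile health treatments are often meant to act over a period in which further treatments could be delivered. Dempsey, Liao, Kumar and Murphy (2020), henceforth DLKM, define the effect of such a treatment as a contrast between two excursions from the trial's own randomization. One excursion treats now and then withholds treatment for $\Delta-1$ decision times. The other withholds treatment throughout. DLKM compute the sample size by simulation for a given randomization formula. They warn that it becomes infeasible when the excursions are far from that formula, as happens when treatment is frequent.

In this paper we choose the formula. The difficulty is that the window of one decision time consists of further decision times. Each of these needs its own chance of treatment, after every history that the trial produces, and that treatment spoils the earlier window.

We show that the designer can make use of this spoiling. The randomization can be arranged so that the weight lost by spoiled excursions passes exactly to those that survive. This requires no generative model and no forecast of risk times. An accompanying identity gives lower bounds over all designs, which determine how much can be gained by reacting to past treatments. Without a lockout the gain ranges from a constant factor to an exponential one. When a lockout is the only source of unavailability, the gain in worst-case variance is at most 2.3%.

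### 1.1 Related work

#### 1.1.1 Micro-randomized trials

Liao et al. (2016), DLKM and Lin and Qian (2025) calculate sample sizes for given randomization probabilities. Liao et al. (2018) and Liu et al. (2024) choose the probabilities so as to spread a budget uniformly over risk times. Bao et al. (2025) reduce the variance for long windows by changing the estimator. We know of no earlier lower bound over history-dependent designs for excursion effects with $\Delta>1$.

#### 1.1.2 Temporal and longitudinal experiments

Bojinov, Simchi-Levi and Zhao (2023) optimize over regular switchback designs. Guo and Liang (2026) optimize over classes of Markov designs in a linear impulse-response model. Kandiros et al. (2024) bound variances through the graph of incompatible exposures. Variance that is linear in the length of carryover is familiar from this literature, which assumes that carryover or interference has a known range. Here carryover is unrestricted.

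Basse, Ding and Toulis (2023) find minimax allocations of units to single pulses. Zhang and van der Laan (2026) give a backward recursion for efficient longitudinal designs. Their recursion uses the generative model and concerns estimands that do not depend on the design.

#### 1.1.3 Sampling

Our design borrows two ideas. With a single starting time it is importance sampling from a mixture (Owen and Zhou, 2000). With a single treat-then-withhold excursion it is reservoir sampling (Chao, 1982; Vitter, 1985), in which each new treatment replaces the previous one in the sample.

### 1.2 Outline

Section 2 describes the trial, and Section 3 gives the criteria for comparing designs. Section 4 introduces the weight-conserving design. Section 5 states the sample size bounds, and Section 6 evaluates them for an idealized smoking cessation study. Section 7 is a discussion. All proofs are in the appendices.

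## 2. Stratified micro-randomized trial

### 2.1 Motivating example – Smoking cessation study

In the study of DLKM, a smoker may be prompted to do a stress-reduction exercise. The response is the fraction of the next $\Delta=60$ minutes spent stressed. The budget is three prompts per 600-minute day, and each prompt makes the participant unavailable for an hour. We call this hour a *lockout*. Our question is:

> *Could another randomization formula test the same hypothesis with many fewer participants? And would the answer change without the lockout?*

### 2.2 Designs and excursions

At decision time $t=1,\dots,T$ we observe $O_t$, which includes an availability indicator $I_t$ and a stratum $X_t$ from a finite set. A treatment $A_t$ is then drawn from a finite set containing $0$ (no treatment). The history is $H_t=(O_1,A_1,\dots,A_{t-1},O_t)$.

A *design* is a collection of probabilities $p_t(a\mid H_t)$ with $A_t=0$ whenever $I_t=0$. For binary treatment we write $p_t=p_t(1\mid H_t)$. We put $I_t=0$ outside $\{1,\dots,T\}$, and let
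$$\kappa=E\sum_t I_t>0 .$$
We write $s\sim t$ when $|s-t|<\Delta$. The sum $\sum_{s\sim t}$ runs over ordered pairs and includes $s=t$.

As in DLKM, we assume consistency and sequential ignorability. A variable is *unaffected by treatment* if its potential values do not depend on the treatment sequence. By sequential ignorability, such variables can be added to $H_1$ without changing the randomization probabilities.

We consider finitely many *excursions*. Excursion $j$ started at $t$ is a reference distribution $\pi^j_{t,u}(a\mid H_u)$ for $t\le u<t+\Delta$, which also gives no treatment at unavailable times. Its running and final weights are
$$W^j_{t,u}=I_t\prod_{i=t}^{u-1}\frac{\pi^j_{t,i}(A_i\mid H_i)}{p_i(A_i\mid H_i)},\qquad W^j_t=W^j_{t,t+\Delta}.$$

A design is *admissible* if the weights are square integrable and $p_u(a\mid H_u)>0$ whenever some $W^j_{t,u}\pi^j_{t,u}(a\mid H_u)>0$. These are the usual moment and positivity conditions, and all designs below are required to satisfy them. They make $W^j_{t,u}$ a martingale in $u$, so that $E[W_t^j\mid H_t]=I_t$.

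## 3. Proximal effect and test statistic

Label two excursions $1$ and $0$, and put $Z_t=W^1_t-W^0_t$. The proximal effect on the response $Y_{t,\Delta}$ is
$$\beta(t)=E[Z_tY_{t,\Delta}\mid I_t=1].$$
DLKM (Lemma 3.3) use binary treatment and the excursions $(1,0,\dots,0)$ and $(0,0,\dots,0)$. We call this the *pulse contrast*.

Consider their test of the time-averaged effect $\beta$, with $f_t=1$ and constant $\tilde p_t$ in their notation. With $N$ participants its non-centrality parameter is $N\beta^2/V$, where
$$V=\kappa^{-2}\,E\Big[\Big(\sum_t Z_t\epsilon_t\Big)^2\Big]$$
and $\epsilon_t$ is the residual of $Y_{t,\Delta}$ from the working regression. In large samples the required $N$ is therefore proportional to $V$. We use the same criterion for other pairs of excursions, and call $\kappa V/\sigma^2$ the *variance factor*.

We evaluate $V$ under no effect, using one of two conditions on the errors.

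**(B) Bounded errors.** Each $\epsilon_t$ is $H_{t+\Delta}$-measurable, $|\epsilon_t|\le\sigma$, and $E[Z_t\epsilon_t\mid H_t]=0$.

**(W) Working model.** The errors have mean zero and variance $\sigma^2$, and are independent of the availability indicators and weights. They may be serially correlated.

We also use the criterion
$$\Theta=\kappa^{-1}\sum_t E\big[(W_t^1)^2+(W_t^0)^2\big].$$
For the pulse contrast under (W), with the participant always available, $\Theta$ has three interpretations.

- For any serial correlation, $\sigma^2\Theta/N$ is the average variance of the separate weighted estimators of $\beta(1),\dots,\beta(T)$.
- For uncorrelated errors, $\Theta$ is the variance factor.
- For independent normal errors, $\sigma^2\Theta/T$ is a Cramér–Rao bound. Indeed, the submodel $Y_{t,\Delta}=\theta Z_t+\epsilon_t$ has average effect $\theta\Theta$ and information $T\Theta/\sigma^2$.

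As in DLKM, past treatments are averaged over the design, so a change of design can change $\beta(t)$. It does not do so if the effect given the full history depends only on $t$.

## 4. The weight-conserving design

Each excursion started at time $t$ receives a *stake* $c_t^j=I_tv_j(X_t)$, where the $v_j(x)$ are positive numbers chosen by the scientist. At time $u$, the open excursions support action $a$ with total weight
$$m_u(a)=\sum_{t=u-\Delta+1}^{u}\ \sum_j c_t^j\,W^j_{t,u}\,\pi^j_{t,u}(a\mid H_u).$$
Put $m_u=\sum_a m_u(a)$.

**Definition 4.1.** The *weight-conserving design* uses $p_u(a\mid H_u)=m_u(a)/m_u$ at every available time $u$.

Write
$$U_t=\sum_jc_t^jW_t^j,\qquad c_t=\sum_jc_t^j,\qquad M=\sum_t(U_t-c_t).$$

**Lemma 4.2.**

(i) *Every admissible design satisfies*
$$\sum_{s\sim t}E[U_sU_t]=\sum_tE[c_t^2]+2\sum_{s<t<s+\Delta}E[U_sc_t]+E[M^2].\tag{1}$$

(ii) *The weight-conserving design is admissible. Up to null sets, it is the only admissible design with $M=0$ almost surely.*

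(iii) *Suppose the stakes are unaffected by treatment. Then the first two terms on the right of (1) add up to $\sum_{s\sim t}E[c_sc_t]$, which does not depend on the design. Moreover, under the weight-conserving design, for each $t$ and $j$,*
$$\sum_{s:\,s\sim t}E[W_t^jU_s]=\sum_{s:\,s\sim t}E[I_tc_s].\tag{2}$$

From now on the numbers $v_j$ do not depend on the stratum.

## 5. Sample size bounds

### 5.1 Arbitrary reference distributions

Under a constant randomization probability, the second moment of a weight can grow exponentially in $\Delta$. Our first result shows that no choice of reference distribution forces such growth.

**Theorem 5.1.** *Take $v_0=v_1=1$.*

(i) *For any two excursions and any generative model, the weight-conserving design has $\Theta\le4(2\Delta-1)$. Under (B) it has*
$$V\le 4\sigma^2(2\Delta-1)/\kappa .$$

(ii) *Let the excursions be $(a,0,\dots,0)$ and $(a',0,\dots,0)$ for distinct active treatments $a,a'$, and let availability be unaffected by treatment. Assume either (W), or (B) with $|\epsilon_t|=\sigma$. Then every admissible design has*
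$$V\ge\frac{4\sigma^2}{\kappa^2}\sum_{s\sim t}E[I_sI_t],$$
*with equality if and only if it is the weight-conserving design.*

If the participant is always available and $T\ge\Delta$, the sum in (ii) equals $(2\Delta-1)T-\Delta(\Delta-1)$. The constant in (i) therefore cannot be lowered.

The optimal design in (ii) has a simple form. *At the $k$th available time since the last unspoiled window ended (or since the trial began), treat with probability $1/k$, and choose between $a$ and $a'$ by a fair coin.* This one rule is optimal for every $T$, every serial correlation, and every process of risk times unaffected by treatment.

### 5.2 The pulse contrast without a lockout

The rule $1/k$ never leaves a whole window untreated when the participant is always available. For the pulse contrast we therefore modify it.

Divide time into consecutive *runs*. At position $k=1,2,\dots$ of a run, treat with probability
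$$\frac1{k+\sqrt\Delta}.$$
The run ends at the first position $k\ge\Delta$ at which its last $\Delta-1$ assignments are all $0$. We call this the *offset design*. In what follows, limits are taken along sequences of designs as $T\to\infty$, with $\Delta$ fixed.

**Theorem 5.2.** *Consider the pulse contrast, with the participant always available.*

(i) *The offset design has $\Theta\le2\Delta+2\sqrt\Delta$ for every $T$.*

(ii) *All admissible designs have $\liminf\Theta\ge2\Delta+\tfrac23\sqrt\Delta-2$.*

(iii) *If the randomization probabilities are unaffected by treatment, then*
$$\liminf\Theta\ge(\Delta+1)^{\Delta+1}/\Delta^\Delta>e\Delta .$$
*The constant probability $1/(\Delta+1)$ attains this limit.*

For long windows, the best design thus lowers $\Theta$ by a factor tending to $2/e$. The gain is far larger when treatment must be frequent, which is the case DLKM single out as infeasible.

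**Theorem 5.3.** *In the setting of Theorem 5.2, let $0<b<1$.*

(i) *There is an admissible design with $P(A_t=1)\ge b$ for all $\Delta\le t\le T$ and $\Theta\le16\Delta/(1-b)$.*

(ii) *Admissible designs with $\liminf T^{-1}E\sum_tA_t\ge b$ have $\liminf\Theta\ge(\Delta-1)/(1-b)$. If in addition their probabilities are unaffected by treatment, then $\liminf\Theta\ge(1-b)^{-\Delta}$.*

The design in (i) is weight-conserving, with a third excursion that always treats.

### 5.3 The pulse contrast with a lockout

Now suppose that each treatment makes the participant unavailable for the next $L\ge\Delta-1$ decision times. Define
$$\omega=\frac1\kappa\,E\sum_{t:\,I_t=1}\frac{1-p_t}{p_t},\qquad \mu=\frac1\kappa\sum_{s\le t<s+\Delta}E[W_s^0I_t].$$
Thus $\omega$ is the average odds against treatment, and $\mu$ is the average number of available times in an untreated window.

**Theorem 5.4.** *Consider the pulse contrast with a lockout, any process of risk times, and any admissible design. The largest value of $V$ under (B) occurs when $\epsilon_t=\sigma\xi$ for a single independent random sign $\xi$. This value is at least*
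$$\frac{\sigma^2(\omega+\mu)^2}{\omega\kappa}.$$
*Equality holds if and only if the design is weight-conserving for some $(v_0,v_1)$.*

This does not make the weight-conserving design best for a trial of given length, because each treatment also uses up available time. The next result accounts for that cost.

Say that a sequence of designs *meets the budget* $b\in(0,1]$ if $\limsup T^{-1}E\sum_tA_t\le b$. For stationary errors with autocorrelations $\rho_k$, put
$$\nu=\sum_{k=0}^{\Delta-1}\rho_k,\qquad\tau=\sum_{j,k=0}^{\Delta-1}\rho_{|j-k|},\qquad F(w)=\Big(1+\frac L{1+w}\Big)\Big(w+2\nu+\frac\tau w\Big).$$
Let $w^\star$ minimize $F$ over all $w>0$ with $w\ge1/b-1-L$.

**Theorem 5.5.** *Consider the pulse contrast, and suppose the lockout is the only source of unavailability. Assume (W), with stationary errors and all $\rho_k\ge0$.*

(i) *All admissible designs meeting the budget $b$ have $\liminf TV/\sigma^2\ge F(w^\star)$.*

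(ii) *The constant probability $1/(1+w^\star)$ meets the budget and has $\lim TV/\sigma^2\le(1+\delta)F(w^\star)$, where*
$$\delta=2\big(e^\lambda-1-\lambda-\lambda^2/2\big),\qquad\lambda=\Delta/w^\star .$$
*In particular, $\delta<0.048$ whenever $b\le1/(2\Delta+L+1)$.*

(iii) *In the worst case, $\rho_k\equiv1$, part (ii) holds with $\delta=0.023$ for all $b$, $\Delta$ and $L\ge\Delta-1$. In this case $F(w^\star)\ge\frac{27}4(\Delta-\frac12)$.*

Part (iii) puts a ceiling on what one participant can contribute to the test, however large the budget. For $L=\Delta-1$ and large $\Delta$, the worst-case $F$ is smallest near $w=2\Delta$. At that point about one third of the trial lies in treated windows.

## 6. Smoking cessation study

We idealize the study of Section 2.1 in two ways: every minute outside a lockout is available, and the ends of days are ignored. We take $\Delta=60$. With the lockout, $L=60$ and $b=1/200$, so that $w^\star=139$ in the worst case.

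*Table 1. Long-trial limits for $\Delta=60$, rounded.*

| Setting | Criterion | Lower bound, all designs | Constant probability | Design of this paper |
|---|---|---|---|---|
| Lockout, study budget | worst-case $TV/\sigma^2$ | 407.0 | 412.8 ($p=1/140$) | – |
| Lockout, any budget | worst-case $TV/\sigma^2$ | 401.6 | 412.8 ($p=1/140$) | – |
| No lockout | $\Theta$ | 123.2 | 164.5 ($p=1/61$) | $\le135.5$ |
| No lockout, half of all times treated | $\Theta$ | 123.2 | $2^{61}$ ($p=1/2$) | $\le1920$ |
| No lockout, two active treatments | $\Theta$ | 476 | 646.9 ($1/120$ each) | 476 |

With the lockout, no formula at any budget lowers the worst-case variance by as much as 3% relative to a constant probability at the study's budget. At that budget, Theorem 5.5(ii) also gives $\delta<0.03$ for every nonnegative stationary correlation.

Without the lockout, the offset design lowers $\Theta$ by at least 17%. For two active treatments, the weight-conserving design lowers it by 26%. Neither of these two designs is constrained to meet the study's budget.

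## 7. Discussion

Whether randomization should react to past treatments depends on whether a later treatment can spoil a *treated* window. If it can, the weight of the spoiled excursion can be handed to its successor, and this gives the gains of Sections 5.1 and 5.2. A lockout protects treated windows, and in the setting of Theorem 5.5 little is then left to gain.

Several questions remain open. Theorem 5.2 places the coefficient of $\sqrt\Delta$ only between $2/3$ and $2$. It concerns $\Theta$, so it does not show that the offset design improves the pooled test when errors are serially correlated. Finally, Theorem 5.4 allows irregular risk times that respond to treatment, as in the actual study, but we have not extended Theorem 5.5 to that setting.

## Appendix A. Randomization probabilities

**Proof of Lemma 4.2.** (i) Put $D_t=U_t-c_t$. Then $E[D_t\mid H_t]=0$ and $D_t$ is $H_{t+\Delta}$-measurable. Hence
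$$E[M^2]=\sum_{s\sim t}E[D_sD_t].$$
On the diagonal, $E[D_t^2]=E[U_t^2]-E[c_t^2]$. For $s<t$ the variable $c_s$ is $H_t$-measurable, so
$$E[D_sD_t]=E[U_sD_t]=E[U_sU_t]-E[U_sc_t].$$
Summing gives (1).

(ii) Telescope each $W^j_t-I_t$ over its window and collect the terms belonging to time $u$. This gives
$$M=\sum_{u=1}^{T+\Delta-1}\Big\{\frac{m_u(A_u)}{p_u(A_u\mid H_u)}-m_u\Big\}.\tag{3}$$
The terms with $I_u=0$ always vanish, and under the weight-conserving design so do all the others. That design satisfies positivity by construction. Its weights are bounded because $0\le U_t\le\sum_sc_s$, so it is admissible.

Conversely, under any admissible design the terms of (3) are martingale differences. If $M=0$, each of them vanishes. Thus $m_u(a)=m_u\,p_u(a\mid H_u)$ whenever $p_u(a\mid H_u)>0$. When $p_u(a\mid H_u)=0$, the same equation holds by positivity.

(iii) Add the stakes, and hence the $I_t$, to $H_1$. Conditioning on $H_s$ gives $E[U_sc_t]=E[c_sc_t]$, which proves the first claim.

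For $s\ge t+\Delta$, conditioning on $H_s$ gives $E[W_t^jD_s]=0$. For $s\le t-\Delta$, conditioning on $H_t$ gives $E[W_t^jD_s]=E[I_tD_s]=0$. Hence $M=0$ implies $\sum_{s:s\sim t}E[W_t^jD_s]=0$. Since $E[W_t^jc_s]=E[I_tc_s]$, this is (2). ∎

Under (B), the variable $Z_t\epsilon_t$ is $H_{t+\Delta}$-measurable and has mean zero given $H_t$. Therefore
$$\kappa^2V=\sum_{s\sim t}E[Z_sZ_t\epsilon_s\epsilon_t]\le\sigma^2\sum_{s\sim t}E|Z_sZ_t|.\tag{4}$$
For the same reason, $E[Z_sZ_t]=0$ unless $s\sim t$.

**Proof of Theorem 5.1.** (i) Here $c_t=2I_t\le2$, $E[U_s]=2E[I_s]$ and $M=0$. The right side of (1) is thus at most
$$4\kappa+8(\Delta-1)\kappa=4(2\Delta-1)\kappa .$$
The bound on $\Theta$ follows from $(W_t^1)^2+(W_t^0)^2\le U_t^2$. The bound on $V$ follows from $|Z_t|\le U_t$ and (4).

(ii) If $s<t<s+\Delta$, both excursions from $s$ require $A_t=0$, and both excursions from $t$ require $A_t\ne0$. So $Z_sZ_t=U_sU_t=0$. Also $Z_t^2=U_t^2$. Under either error condition, Lemma 4.2(i) and (iii) give
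$$\frac{\kappa^2V}{\sigma^2}=\sum_tE[Z_t^2]=\sum_{s\sim t}E[U_sU_t]=4\sum_{s\sim t}E[I_sI_t]+E[M^2].$$
Lemma 4.2(ii) identifies the case of equality. ∎

## Appendix B. Technical arguments without a lockout

**Proof of Theorem 5.2(i).** Put $d=\sqrt\Delta$, and let $k_t$ be the position of $t$ in its run. Every completed run has length at least $\Delta$. Withholding treatment at position $k$ multiplies a running weight by $(k+d)/(k-1+d)$, so products of these factors telescope. In particular, an unspoiled treated excursion has weight $k+d$ after position $k$.

*Treated excursions.* An unspoiled treated window lies within one run, so $W_t^1\le k_t+\Delta-1+d$. Since $E[W^1_t\mid H_t]=1$,
$$E[(W_t^1)^2]\le E[k_t]+\Delta-1+d .$$
To bound $E[k_t]$ we use the identity
$$k_t-1+d=\sum_{s=t-\Delta+1}^{t-1}W^1_{s,t}+d\sum_{s=t-\Delta+1}^{t}1\{\text{a run starts at }s\}\,W^0_{s,t}.$$
If the current run contains a treatment before $t$, the only nonzero term on the right comes from the latest such treatment. Otherwise the only nonzero term comes from the start of the current run. In both cases that term telescopes to $k_t-1+d$.

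At most one run starts in any $\Delta$ consecutive times, and whether a run starts at $s$ is determined by $H_s$. Taking expectations gives $E[k_t]-1+d\le\Delta-1+d$. Hence
$$E[(W_t^1)^2]\le2\Delta-1+d .$$

*Untreated excursions.* Let $\ell$ be the position of the latest treatment before $t$ in the current run, with $\ell=1$ if there is none. Put $j=k_t-\ell$, so that $j\le k_t-1$. An untreated window from $t$ has $\Delta-j$ positions in the current run and $j$ in the next. Truncation at $T$ can only lower its weight, so
$$W_t^0\le\Big(1+\frac{\Delta-j}{k_t-1+d}\Big)\frac{j+d}d\le\Big(1+\frac{\Delta-j}{j+d}\Big)\frac{j+d}d=1+\frac\Delta d .$$
Thus $E[(W_t^0)^2]\le1+\Delta/d$. Adding the two bounds gives $\Theta\le2\Delta+d+\Delta/d=2\Delta+2\sqrt\Delta$. ∎

**Proof of Theorem 5.2(ii).** Apply Lemma 4.2 to excursion $1$ alone, with unit stake. Distinct overlapping treated excursions exclude each other, so
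$$\sum_tE[(W_t^1)^2]=(2\Delta-1)T-\Delta(\Delta-1)+E[M^2].\tag{5}$$
Let $E_s=\{W_s^1>0\}$ and $T'=T-2\Delta+2$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_{s\le T'}P(E_s)\ge\sum_{s\le T'}\frac1{E[(W_s^1)^2]}\ge\frac{T'^2}{T\Theta}.\tag{6}$$
We show that each completed treated window forces a further cost. Treating soon afterwards inflates the untreated weights, while waiting inflates $E[M^2]$.

Fix $s\le T'$. For $1\le i<\Delta$, put $u_i=s+\Delta-1+i$ and $h_i=p_{u_i}/(1-p_{u_i})$. Define
$$G_1=1_{E_s},\qquad G_{i+1}=G_i\,\frac{1-A_{u_i}}{1-p_{u_i}},$$
where the dependence on $s$ is suppressed. Then
$$E[G_i]=P(E_s),\qquad E[G_{i+1}^2]=E[G_i^2]+E[G_i^2h_i].$$

We have $W^0_{s+i}1_{E_s}\ge G_{i+1}$. For fixed $t$, the events $E_s$ with $t-\Delta<s<t$ are disjoint. Therefore
$$\sum_tE[(W_t^0)^2]\ge\sum_{s\le T'}\sum_{i=1}^{\Delta-1}E[G_{i+1}^2]\ge\sum_{s\le T'}\sum_{i=1}^{\Delta-1}(\Delta-i)\,E[G_i^2h_i].$$

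On $\{G_i>0\}$, the last treatment before $u_i$ occurred at $s\le u_i-\Delta$. The term of (3) at time $u_i$ is then $A_{u_i}/p_{u_i}-1$, whose conditional variance is $1/h_i$. At a fixed time these events are disjoint for different $s$. Therefore
$$E[M^2]\ge\sum_{s\le T'}\sum_{i=1}^{\Delta-1}E\big[1\{G_i>0\}/h_i\big].$$

Now use the two inequalities
$$(\Delta-i)G_i^2h_i+\frac{1\{G_i>0\}}{h_i}\ge2\sqrt{\Delta-i}\;G_i,\qquad\sum_{i=1}^{\Delta-1}2\sqrt{\Delta-i}\ge\tfrac43(\Delta-1)^{3/2}.$$
Together with (5) and (6), they show that $\theta=\liminf\Theta$ satisfies
$$\theta\ge2\Delta-1+\frac{4(\Delta-1)^{3/2}}{3\theta}.$$
We may assume $\theta\le2\Delta+2\sqrt\Delta$, since otherwise there is nothing to prove. The last term is then at least
$$\tfrac23(\sqrt\Delta-1)\sqrt{1-1/\Delta}\ \ge\ \tfrac23(\sqrt\Delta-1)(1-1/\Delta)\ \ge\ \tfrac23\big(\sqrt\Delta-\tfrac54\big).$$
This proves the claim. ∎

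**Proof of Theorem 5.2(iii).** Add the probabilities to $H_1$. Given $H_1$ the treatments are independent, and
$$E[Z_t^2\mid H_1]=\Big\{p_t\prod_{u=t}^{\min(t+\Delta-1,\,T)}(1-p_u)\Big\}^{-1}.$$
The arithmetic–geometric mean inequality over $t$, after dropping factors that are at least one, gives
$$\Theta\ge E\prod_{u=\Delta}^T\big\{p_u(1-p_u)^\Delta\big\}^{-1/T}.\tag{7}$$
Finally, $p(1-p)^\Delta\le\Delta^\Delta/(\Delta+1)^{\Delta+1}$, with equality at $p=1/(\Delta+1)$. ∎

**Proof of Theorem 5.3.** (i) Add an excursion $*$ that treats at every available time. Use the weight-conserving design with $v_0=v_1=1$ and $v_*=\gamma=4b/(1-b)$. Let $n_t<2\Delta$ be the number of $s\in\{1,\dots,T\}$ with $s\sim t$. By (2), for $j=0,1$,
$$E[(W_t^j)^2]\le(2+\gamma)n_t\le\frac{8\Delta}{1-b}.$$
This gives the bound on $\Theta$.

Equation (2) with $j=*$ gives $\gamma\sum_{s:s\sim t}E[W_t^*W_s^*]\le(2+\gamma)n_t$. Hence
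$$\sum_{s:\,s\sim t}\operatorname{Cov}(W^*_s,W^*_t)\le4\Delta/\gamma .$$
Each of these covariances is nonnegative. Indeed, for $s\le t<s+\Delta$ we have $W_s^*W_t^*\ge W^*_{s,t}W_t^*$, and the right side has mean one.

For $\Delta\le t\le T$, let $B_t=\sum_{s=t-\Delta+1}^tW_s^*$. Then $E[B_t]=\Delta$ and $\operatorname{Var}(B_t)\le4\Delta^2/\gamma$. Moreover, $B_t=0$ unless $A_t=1$. By Cauchy–Schwarz,
$$P(A_t=1)\ge\frac{(E[B_t])^2}{E[B_t^2]}\ge\frac\gamma{\gamma+4}=b .$$

(ii) Completed treated windows are disjoint, and each contains $\Delta-1$ untreated times. Thus
$$(\Delta-1)\sum_{s\le T'}P(E_s)\le T-E\sum_tA_t,$$
and (6) gives the first bound.

For the second, let $\bar p$ be the average of $p_\Delta,\dots,p_T$. Drop the factors $p_u$ from (7), then apply the arithmetic–geometric mean inequality and Jensen's inequality. This gives $\Theta\ge(1-E\bar p)^{-\Delta(T-\Delta+1)/T}$, and $\liminf E\bar p\ge b$. ∎

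## Appendix C. Technical arguments with a lockout

With a lockout, $W_t^1=A_t/p_t$ at available times, so $W_t^1$ is $H_{t+1}$-measurable. Put $D_t^j=W_t^j-I_t$. Then
$$\begin{aligned}E[D_s^1D_t^1]&=1\{s=t\}\,E[I_t(1-p_t)/p_t],\\ E[D_s^0D_t^1]&=-1\{s\le t<s+\Delta\}\,E[W_s^0I_t].\end{aligned}\tag{8}$$
The zero entries follow by conditioning on the history at the later of the two starting times. For $s\le t<s+\Delta$, use $W_s^0W_t^1=0$ and $E[I_sD_t^1]=0$.

A treatment at $s$ makes the rest of its window unavailable. Therefore
$$Z_sZ_t=W_s^0W_t^0\ge0\qquad(s<t<s+\Delta).\tag{9}$$

**Proof of Theorem 5.4.** By (4) and (9),
$$\kappa^2V\le\sigma^2E\Big[\Big(\sum_tZ_t\Big)^2\Big],$$
with equality for $\epsilon_t=\sigma\xi$. Let $M_j=\sum_tD_t^j$, so that $\sum_tZ_t=M_1-M_0$. By (8), $E[M_1^2]=\omega\kappa$ and $E[M_0M_1]=-\mu\kappa$. Cauchy–Schwarz gives
$$E[(M_1-M_0)^2]\ge\frac{\big(E[(M_1-M_0)M_1]\big)^2}{E[M_1^2]}=\frac{\kappa(\omega+\mu)^2}\omega .$$
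Equality holds exactly when $M_0$ is a multiple of $M_1$, and the multiple must then be $-\mu/\omega<0$. This is the condition $v_1M_1+v_0M_0=0$ for some positive $v_0,v_1$. Lemma 4.2(ii) completes the proof. ∎

**Proof of Theorem 5.5.** Take $\sigma=1$ and let $n=E\sum_tA_t$. Lockouts are disjoint and only the last can extend beyond $T$, so
$$\kappa+Ln-L\le T\le\kappa+Ln .\tag{10}$$
Since $n\le\kappa$, it follows that $\kappa\ge T/(L+1)\to\infty$.

(i) Extend the stationary errors to all integer times and put $\eta_t=\sum_{k=0}^{\Delta-1}\epsilon_{t-k}$. Define
$$S_j=\sum_t\epsilon_tD_t^j,\qquad S'=\sum_t\eta_tD_t^1 .$$
A participant who is available at $s$ stays available until treated. Hence $E[W_s^0I_t]=E[I_s]$ for $s\le t<s+\Delta$ with $t\le T$. By (8) and (W),
$$E[S_1^2]=\omega\kappa,\qquad E[S'^2]=\tau\omega\kappa,$$
$$E[S_0S_1]=-\nu\kappa+O(1),\qquad E[S_0S']=-\tau\kappa+O(1).$$
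The $O(1)$ terms come from the last $\Delta-1$ starting times and are bounded in terms of $\Delta$ alone. Since $E[S_0^2]\ge(E[S_0S'])^2/E[S'^2]$, we obtain, uniformly over designs,
$$\kappa^2V=E[(S_1-S_0)^2]\ge(1-o(1))\,\kappa\,(\omega+2\nu+\tau/\omega).$$

Cauchy–Schwarz also gives
$$\kappa^2\le E\Big[\sum_{t:I_t=1}p_t\Big]\,E\Big[\sum_{t:I_t=1}\frac1{p_t}\Big]=n\kappa(1+\omega).$$
Combining this with (10) yields
$$T/\kappa\ge1+\frac L{1+\omega}-o(1),\qquad T\le n(1+\omega+L).$$
The first inequality shows that $TV\ge(1-o(1))F(\omega)$. The second, with the budget, shows that $\liminf\omega\ge1/b-1-L$. Since $F$ is continuous and diverges at $0$ and $\infty$, part (i) follows.

(ii) Write $w=w^\star$ and $h=1/w$, and use the constant probability $p=1/(1+w)$. Then $n=p\kappa$, so (10) gives
$$T/\kappa\to1+\frac L{1+w},\qquad n/T\to\frac1{1+w+L}\le b .$$
We have $E[(W_s^1)^2]=(1+w)E[I_s]$. For $0\le j<\Delta$ and $s\le T-2\Delta+2$, we also have $E[W_s^0W_{s+j}^0]=(1+h)^{\Delta-j}E[I_s]$. By (9),
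$$\kappa V\to1+w+(1+h)^\Delta+2\sum_{j=1}^{\Delta-1}\rho_j(1+h)^{\Delta-j}=w+2\nu+\frac\tau w+R,$$
where $R$ collects the terms of degree at least two in $h$.

Since $\rho_j\le1$ and $\sum_{j=1}^{\Delta-1}\binom{\Delta-j}k=\binom\Delta{k+1}$ for $k\ge1$,
$$R\le w\sum_{k\ge3}a_kh^k,\qquad a_k=\binom\Delta{k-1}+2\binom\Delta k .$$
For $k\ge3$,
$$k!\,a_k=(2\Delta+2-k)\,\Delta(\Delta-1)\cdots(\Delta-k+2)\le(2\Delta-1)\Delta(\Delta-1)^{k-2}\le2\Delta^k.\tag{11}$$
The relative excess over $F(w)$ is therefore at most
$$R/w\le2\sum_{k\ge3}\lambda^k/k!=\delta .$$
If $b\le1/(2\Delta+L+1)$, then $\lambda\le1/2$ and $\delta\le2(\sqrt e-13/8)<0.048$.

(iii) When $\rho_k\equiv1$,
$$F(w)=\frac{(w+1+L)(w+\Delta)^2}{w(w+1)},\qquad(\log F)'(w)<\frac3{w+\Delta}-\frac2{w+1/2}.$$
So $F$ is strictly decreasing on $(0,2\Delta-\frac32]$, and hence $w=w^\star\ge2\Delta-\frac32$. In particular, $(\Delta-1)h\le\frac12$ and $w+\Delta\ge\frac32(2\Delta-1)$. By the first inequality in (11), the relative excess satisfies
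$$\frac{Rw}{(w+\Delta)^2}\le\frac{(2\Delta-1)\Delta(\Delta-1)}{w(w+\Delta)^2}\sum_{k\ge3}\frac{2^{3-k}}{k!}\le\frac49\cdot\frac{\Delta(\Delta-1)}{(2\Delta-1)(2\Delta-\frac32)}\cdot8\Big(\sqrt e-\frac{13}8\Big).$$
The middle factor is at most $4/15$, because this is equivalent to $(\Delta-2)(\Delta-3)\ge0$ and $\Delta$ is an integer. The product is then below $0.023$.

Finally, put $y=w+\frac12$. Since $L\ge\Delta-1$ and $w(w+1)\le y^2$,
$$F(w)\ge\frac{(y+\Delta-\frac12)^3}{y^2}\ge\frac{27}4\Big(\Delta-\frac12\Big).$$
The last step is the arithmetic–geometric mean inequality for $y/2$, $y/2$ and $\Delta-\frac12$. ∎
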